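# The price of non-informative subsampling for functional quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal subsampling probabilities for functional quantile regression depend on the unknown error densities and on the quantity to be estimated. We determine how much is lost when one set of probabilities, computed from the curves alone, must serve all densities and all targets. For every integrable law of the curves, the least possible worst-case inflation of the sandwich variance is a factorization constant of Maurey.

Our main theorem shows that this constant is a limit for all procedures. No sequential procedure that reads the same number of responses gains a larger factor, and no non-informative procedure loses a smaller one in the worst case. This is a local minimax statement under slight misspecification. It is proved for unpenalized splines under third-moment, density and dimension conditions.

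For Gaussian scale mixtures of infinite rank the constant is exactly $\pi/2$. If no curve has a dominant scale, Lewis weights attain it. They also match the infeasible A-optimal probabilities when the effective rank of the criterion diverges, which the usual L-optimal probabilities fail to do. For integrable symmetric Lévy curves and $K$ knots, the constant has order $1/[K\{E|X(1/K)|\}^2]$.

## 1 Introduction

Curves are now recorded in very large numbers, and it can be costly to obtain or process a response for each of them. A common remedy is to fit the model on a subsample. It is especially convenient to choose this subsample once, without looking at the responses, and to reuse it for different analyses. Such subsampling is called non-informative.

Two lines of work propose subsampling probabilities for quantile regression. The first seeks to approximate the loss function uniformly. Yang et al. (2013) used $\ell_1$ leverage scores, and Li et al. (2020) used the weights of Lewis (1978), following Cohen and Peng (2015). These guarantees do not compare the variance of the estimator with the best attainable variance.

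The second line minimizes an asymptotic variance (Wang et al., 2018; Ting and Brochu, 2018). Wang and Ma (2021) and Ai et al. (2021) developed it for quantile regression, and Li et al. (2026) treated longitudinal data. Imberg et al. (2023) studied general optimality criteria. For least squares, Borodow (2026) examined the value of seeing the responses during selection.

Quantile regression on curves was studied by Cardot et al. (2005) and Kato (2012). Yan, Li and Niu (2022) derived A-optimal subsampling probabilities for it. They observed that these are impractical, because they involve the error densities and the smoothing parameter. Appealing to the Löwner order, they proposed density-free L-optimal probabilities and noted that the resulting subsample can be reused. Their paper leaves open how much this replacement loses and whether some other density-free choice is always nearly optimal.

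We answer these questions through a number $R^*$ that depends only on the law of the curves and the spline space.

1. One design has a sandwich covariance matrix at most $R^*$ times that of every other design, in the Löwner order. No smaller factor is possible (Theorem 1).
2. Under Assumptions 1 and 2 below and without a penalty, $R^*$ is also the exact local minimax price of non-informative selection among all selection rules and all estimators (Theorem 2). For scores with full support, unknown densities alone force this price, even when the target is fixed in advance (Theorem 3).
3. We compute the price for Gaussian scale mixtures, including the case of a known bound on the ratio of the densities. We give computable probabilities that attain the unrestricted price, and we find its order for symmetric Lévy curves (Theorems 4–6).

The functional analysis behind Theorem 1 is classical. It is the change of density of Rosenthal (1973) and Maurey (1974), and it is closely related to Kwapień (1972) and the little Grothendieck inequality (see Pisier, 2012). Our regret is a standardized maximin criterion in the sense of Dette (1997). The contribution here is to identify this constant as the statistical price and to evaluate it for functional data.

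Section 2 defines the estimator and its regret. Section 3 gives the general results, and Section 4 treats the two families of curves. Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Functional quantile regression

Let $X$ be a random element of $L^2[0,1]$ with law $P$ and $E\|X\|<\infty$. The law $P$ may be a population or the empirical distribution of $n$ stored curves. The working model is
$$y=\int_0^1X(t)\beta(t)\,dt+\epsilon,\qquad \Pr(\epsilon<0\mid X)=\tau .$$

Let $B(t)$ be the vector of B-splines of fixed degree $p$ with $K\ge1$ equispaced interior knots. Put $x=\int XB\in\mathbb R^d$. After deleting redundant coordinates, we may assume that no nonzero combination $a^Tx$ vanishes almost surely.

Write $\psi(e)=\tau-I(e<0)$, $\rho_\tau(e)=e\psi(e)$ and $\sigma^2=\tau(1-\tau)$. Let $f(X)$ be the conditional density of $\epsilon$ at zero. The norm of $L^s(P)$ is $\|\cdot\|_s$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

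### 2.2 The subsampling estimator and its regret

A *design* is a function $q(X)\ge0$ with $Eq=1$. For stored curves it corresponds to the probabilities $q(X_i)/n$. Given $r$ draws from $q\,dP$, the estimator $\tilde\theta$ minimizes
$$\frac1r\sum_{i=1}^r\frac{\rho_\tau(y_i-x_i^T\theta)}{q(X_i)}+\frac\lambda2\theta^T\Omega\theta,$$
where $\Omega$ is the roughness matrix. Its sandwich covariance matrix is
$$\frac{\sigma^2}{r}H^{-1}V_qH^{-1},\qquad H=E\{f(X)xx^T\}+\lambda\Omega,\qquad V_q=E\frac{xx^T}{q}. \tag{1}$$
We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Formula (1) is that of Yan et al. (2022) for a vanishing sampling fraction. We do not rely on their limit theorem: Theorem 2 justifies (1) under our own assumptions.

Suppose the target is $L\theta$. For example, $L=B(t)^T$ gives the slope at $t$, and $L^TL=\int BB^T$ gives the integrated mean squared error (IMSE). With $A=LH^{-1}$, the risk implied by (1) is proportional to $E(\|Ax\|^2/q)$. Its minimum $(E\|Ax\|)^2$ is attained by the A-optimal design $q\propto\|Ax\|$. The *regret* of $q$ is therefore
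$$\operatorname{Reg}(q;A)=\frac{E(\|Ax\|^2/q)}{(E\|Ax\|)^2}.$$

For a nonzero linear space $\mathcal U$ of predictors $u=\int Xb$, define
$$R(q)=\sup_{0\ne u\in\mathcal U}\frac{E(u^2/q)}{\|u\|_1^2},\qquad R^*=\inf_qR(q).$$
Unless stated otherwise, $\mathcal U=\{a^Tx:a\in\mathbb R^d\}$. Lemma 1 shows that $R(q)=\sup_A\operatorname{Reg}(q;A)$. It also shows that $R(q)$ is the least $C$ such that $V_q\preceq CV_{q'}$ for every design $q'$. A bound on $R(q)$ thus covers all densities, quantile levels, penalties and targets at once.

## 3 The optimal non-informative subsampling

### 3.1 Optimal subsampling probabilities

Let $D\in[1,\infty]$ be the infimum of the numbers $D'$ for which some inner-product norm $|\cdot|$ satisfies $|u|\le\|u\|_1\le D'|u|$ on $\mathcal U$. Put
$$\mu_d=E(Z_1^2+\dots+Z_d^2)^{1/2},\qquad c_d=\frac{\pi\mu_d^2}{2d},\qquad c_\infty=\lim_{d\to\infty}c_d=\frac\pi2 .$$

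**Theorem 1.** *Let $\mathcal U$ have dimension $d\le\infty$. Some design $q^*$ attains $R^*$, and*
$$R^*=\sup\frac{\{E(\sum_ju_j^2)^{1/2}\}^2}{\sum_j\|u_j\|_1^2}=\frac\pi2\sup\frac{(E_Z\|\sum_jZ_ju_j\|_1)^2}{\sum_j\|u_j\|_1^2}, \tag{2}$$
*where the suprema are over finite families in $\mathcal U$. Moreover,*
$$\max(c_d,D^2)\le R^*\le\min(d,c_dD^2). \tag{3}$$
*If $d<\infty$, the suprema are attained, and $q^*\propto(\sum_ju_j^2)^{1/2}$ is optimal for any maximizing family.*

Since $c_2=\pi^2/8>1$, no design is exactly Löwner optimal once $d\ge2$. On the other hand, apply (3) to the space of all predictors $\int Xb$, $b\in L^2[0,1]$. A single design has bounded regret over all bases and dimensions if and only if the $L^1$ norm on this space is equivalent to an inner-product norm.

### 3.2 Optimality among all procedures

Theorem 1 concerns independent draws and inverse probability weights. We now allow arbitrary selection rules and estimators. In this subsection $\lambda=0$, $\tau$ is fixed and $r\to\infty$. The law $P$, the spline space, the error law and the target may all depend on $r$.

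**Assumption 1.** The constant $m=\sup_{0\neq u\in\mathcal U}\|u\|_3^3/\|u\|_2^3$ is finite, and $m^{24}d^6/r\to0$.

**Assumption 2.** In the reference model, $y=x^T\theta_0+\epsilon$. The conditional density $g(e\mid X)$ of $\epsilon$ has $\tau$-quantile zero. For a fixed $C_0$, it is bounded by $C_0$, is $C_0$-Lipschitz in $e$, and satisfies $f(X)=g(0\mid X)\ge1/C_0$.

**Remark 1.** There is no condition on the eigenvalues of the covariance operator. For Gaussian curves, and for $t_\nu$ curves with $\nu>3$, $m$ is bounded and Assumption 1 reads $d=o(r^{1/6})$.

We allow the reference model to be slightly wrong. For a function $b(X)$ with $\sup|b|\le\gamma:=r^{-1/3}$, let $E_b$ refer to the conditional density
$$g_b(e\mid X)=g(e\mid X)\{1+b(X)\psi(e)\}.$$
Let $\theta_b$ be the population quantile regression coefficient under this law. It is the quantity that the full-data fit estimates.

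A *procedure* selects $r$ curves one at a time, observes a response for each, and returns an estimate $T$. It may use $P$, any pool of curves, external randomness and all responses observed so far. Its selection rule is *non-informative* if it uses no responses. For a target $c\ne0$ and a benchmark variance $v$, the local risk is
$$\mathcal L(T,c,v)=\lim_{\Lambda\to\infty}\limsup_{r\to\infty}\ \sup_bE_b\min\{r(T-c^T\theta_b)^2/v,\ \Lambda\}.$$
Put $u_c=c^TH^{-1}x$ and $v_*(c)=\sigma^2\|u_c\|_1^2$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(i) Every procedure satisfies $\mathcal L(T,c,v_*(c))\ge1$ for every $c$.*

*(ii) Fix $\eta\in(0,1)$, and compute $\tilde\theta$ from $r$ independent draws under the design $(1-\eta)q+\eta$. If $v=\sigma^2E(u_c^2/q)$ is finite, then $\mathcal L(c^T\tilde\theta,c,v)\le1/(1-\eta)$. In particular, $q=q^*$ gives*
$$\mathcal L(c^T\tilde\theta,c,R^*v_*(c))\le1/(1-\eta)$$
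*for every target and every reference model.*

*(iii) For every non-informative selection rule there are targets $c$ such that every estimator satisfies*
$$\mathcal L(T,c,R^*v_*(c))\ge1 .$$

Taking $q\propto|u_c|$ in (ii) shows that an oracle who knows $H$ and $c$ comes arbitrarily close to $v_*(c)$. By (i), no sequential scheme does better. Parts (ii) and (iii) then identify $R^*$ as the exact price of choosing one subsample in advance. Part (i) parallels the optimality of Neyman allocation among adaptive experiments (Armstrong, 2022).

**Remark 2.** The perturbations $b$ matter. If the linear model is trusted exactly, unweighted estimators can improve on (1). Also, the theorem counts the responses that are read. It does not cover methods that first inspect all $n$ responses.

### 3.3 Unknown densities with a fixed target

In Theorem 2(iii) the target is chosen after the design. The next result shows that fixing the target need not help. Again $\lambda=0$. Write $H_f=E\{f(X)xx^T\}$, and let $\mathcal F$ be the set of functions $f$ that are bounded and bounded away from zero.

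**Theorem 3.** *(i) Suppose that $x$ has support $\mathbb R^d$ and $E\|x\|^2<\infty$. For every $L\ne0$ and every design,*
$$\sup_{f\in\mathcal F}\operatorname{Reg}(q;LH_f^{-1})=R(q).$$

*(ii) Suppose in addition that $E\|x\|^3<\infty$, and that $P$, $d$ and $c$ are fixed. Take any $\varepsilon>0$ and any non-informative rule chosen without knowledge of the error law. Then some reference model satisfying Assumption 2 gives $\mathcal L(T,c,R^*v_*(c))\ge1-\varepsilon$ for every estimator.*

*(iii) For every $d\ge2$ and $\varepsilon\in(0,1)$, there are a law of $x$ and a target $c$ such that every design has regret at least $d-1-\varepsilon$ for some $f$ with $|f-1|\le\varepsilon$.*

Part (i) includes the IMSE. Part (iii) shows that an arbitrarily small uncertainty about the densities can cost almost the maximal factor $d$.

## 4 Two families of curves

The results of this section are statements about the regret, and hence about formula (1). They do not require Assumptions 1 and 2.

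### 4.1 Gaussian scale mixtures

Let $X=SG$, where $G$ is a centred Gaussian process and $S>0$ is independent of $G$ with $ES<\infty$. This includes Gaussian curves and $t_\nu$ curves with $\nu>1$. Put $\Gamma=\operatorname{Cov}(\int GB)$.

Suppose $G$ has infinite rank, with covariance eigenpairs $(\lambda_j,\phi_j)$. Then $S$ is almost surely a function of the curve:
$$S^2=\lim_{N\to\infty}\frac1N\sum_{j\le N}\frac{\langle X,\phi_j\rangle^2}{\lambda_j}.$$
Hence $q_S=S/ES$ is a design. Define the effective rank of a criterion by
$$k_q(A)=\operatorname{tr}(AV_qA^T)/\|AV_qA^T\|.$$

**Theorem 4.** *Let $X=SG$ with $G$ of infinite rank.*

*(i) On the space of all predictors, $R^*=\pi/2$, and $q_S$ is the only optimal design.*

*(ii) For every $A$, $\operatorname{Reg}(q_S;A)\le1+\pi/\{2k_{q_S}(A)\}$. If $K\to\infty$ and $k_{q_S}(A)\to\infty$, then the L-optimal design $q_L\propto\|x\|$ satisfies*
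$$\liminf\operatorname{Reg}(q_L;A)\ge E\|G\|\;E\|G\|^{-1}>1 .$$

*(iii) Suppose $ES^2<\infty$ and $\lambda=0$. For $\kappa>1$, let $\vartheta\in(0,\pi/2)$ solve*
$$\vartheta+\cot\vartheta=\frac\pi2\cdot\frac{\kappa+1}{\kappa-1},$$
*and put $w(z)=(z^2\cos^2\vartheta+\sin^2\vartheta)^{1/2}$. For any targets $c\neq0$,*
$$\lim_{d\to\infty}\ \inf_q\ \sup_{1\le f\le\kappa}\operatorname{Reg}(q;c^TH_f^{-1})=\frac\pi2\{Ew(Z)\}^2 .$$
*Let $z_c=c^T\Gamma^{-1}x/\{S(c^T\Gamma^{-1}c)^{1/2}\}$. For every $d$ and every such $f$, the design $q\propto Sw(z_c)$ has regret at most this limit.*

**Remark 3.** The effective rank of the IMSE diverges under standard conditions. Suppose that $\lambda=0$, $ES^2<\infty$ and $f$ lies between fixed positive constants. Then $H\asymp\Gamma$ in the Löwner order, so $A\Gamma A^T\asymp L\Gamma^{-1}L^T$. If the covariance operator compressed to the spline space has eigenvalues of order $j^{-\alpha}$, then $k_{q_S}(A)\asymp d$. In that case $q_S$ is asymptotically A-optimal without any density estimate. For Gaussian curves $q_S$ is uniform, so L-optimal sampling is asymptotically worse than uniform sampling.

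In practice the eigenpairs are unknown. Consider instead the iteration $W\mapsto\Psi(W)$ on positive definite matrices, where
$$\Psi(W)=E\frac{xx^T}{(x^TW^{-1}x)^{1/2}} .$$
For $n$ stored curves each step costs $O(nd^2)$ operations. The iteration converges geometrically to a fixed point $W$ (Lemma 2). The *Lewis design* is $q_W=(x^TW^{-1}x)^{1/2}/d$.

**Theorem 5.** *(i) For every law $P$ and every $A$, $\operatorname{Reg}(q_W;A)\le d/k_{q_W}(A)$.*

*(ii) Let $P$ be the empirical law of $n$ independent copies of $SG$, where $G$ may have any rank. Suppose that*
$$\varepsilon_n=\Big(d\max_iS_i\Big/\sum_iS_i\Big)^{1/2}\to0\quad\text{in probability}.$$
*Then $R(q_W)$ and $R^*$ both equal $c_d\{1+O_P(\varepsilon_n)\}$. Uniformly in $A$,*
$$\operatorname{Reg}(q_W;A)\le\{1+O_P(\varepsilon_n)\}\Big\{1+\frac{\pi}{2k_{q_W}(A)}\Big\}.$$

For $t_\nu$ curves with $\nu>1$, the condition holds when $d=o(n^{1-1/\nu})$. It therefore covers the normal, $t_3$ and $t_2$ covariates of Yan et al. (2022) throughout their range $K=o(n^{1/2})$.

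### 4.2 Lévy curves

Let $[X]_t$ denote quadratic variation.

**Theorem 6.** *Let $X$ be a nonzero symmetric Lévy process with $E|X(1)|<\infty$. Then*
$$R^*\asymp\frac1{K\{E|X(1/K)|\}^2},$$
*with constants depending only on $p$ and the law of $X$. The single design $q\propto[X]_1^{1/2}$ attains this order for all $K$.*

The price is bounded if $X$ has a Brownian component. It has order $K^{2/\alpha-1}$ for $\alpha$-stable curves with $1<\alpha<2$, and order $K$ for compound Poisson curves. In both families, a good design measures the roughness of a curve rather than its $L^2$ norm.

## 5 Conclusions

The cost of choosing a subsample without the responses is governed by the $L^1$ geometry of the linear predictors. For Gaussian scale mixtures it is at most $\pi/2$, and it disappears for criteria of diverging effective rank. For curves driven by jumps it can be proportional to the number of knots.

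Two questions remain open. We have no efficient algorithm for $q^*$ on an arbitrary data set. Also, the comparison with all procedures in Theorem 2 needs third moments, slow growth of $d$ and no penalty. Outside that range our results concern the sandwich variance only.

## Appendix A Proofs for theoretical results

We begin with four lemmas.

**Lemma 1.** *$R(q)=\sup_A\operatorname{Reg}(q;A)$, and $R(q)$ is the least $C$ such that $V_q\preceq CV_{q'}$ for all designs $q'$.*

*Proof.* By the Cauchy–Schwarz inequality, $\min_{q'}E(u^2/q')=\|u\|_1^2$. This proves the second claim.

Let $u_j$ be the coordinates of $Ax$. Jensen's inequality for the Euclidean norm gives $\sum_j\|u_j\|_1^2\le(E\|Ax\|)^2$, so $\operatorname{Reg}(q;A)\le R(q)$. Matrices with one row give the reverse inequality for the supremum. ∎

**Lemma 2** (Lewis, 1978; Cohen and Peng, 2015). *In the Thompson metric*
$$\delta_T(W,W')=\min\{t\ge0:e^{-t}W\preceq W'\preceq e^tW\},$$
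*$\Psi$ is a contraction with factor $1/2$. Its fixed point $W$ satisfies $Eq_W=1$ and $V_{q_W}=dW$.*

*Proof.* The map $\Psi$ preserves the Löwner order, and $\Psi(tW)=t^{1/2}\Psi(W)$. This gives the contraction. The metric is complete, so a unique fixed point exists. Multiplying $W=\Psi(W)$ by $W^{-1}$ and taking traces gives $E(x^TW^{-1}x)^{1/2}=d$. Both identities follow. ∎

In the next two lemmas and in the proof of Theorem 2, we choose coordinates with $H=I$ and scale the target so that $\|c\|=1$. Constants $C$ depend only on $C_0$ and $\tau$. Then $C_0^{-1}I\preceq Exx^T\preceq C_0I$, and
$$E|a^Tx|^3\le Cm\|a\|^3,\qquad E\|x\|^3\le Cmd^{3/2},\qquad \|u\|_1\ge\|u\|_2/m. \tag{4}$$
The last bound follows from $\|u\|_2^4\le\|u\|_1\|u\|_3^3$. In particular, $v_*(c)\ge1/(Cm^2)$.

**Lemma 3.** *Under Assumptions 1 and 2, uniformly in $b$,*
$$\|\theta_b-\theta_0\|\le C\gamma,\qquad \|\theta_b-\theta_0-\sigma^2E(bx)\|=o(m^{-1}r^{-1/2}).$$

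*Proof.* Let $F_b$ be the conditional distribution function of $g_b$. Then
$$F_b(0\mid X)=\tau-\sigma^2b(X),\qquad |g_b(e\mid X)-f(X)|\le C(\gamma+|e|). \tag{5}$$
By (4) and (5), the gradient of the population loss at $\theta_0+\Delta$ is
$$E[x\{F_b(x^T\Delta\mid X)-\tau\}]=\Delta-\sigma^2E(bx)+O(\gamma\|\Delta\|+m\|\Delta\|^2).$$
We have $\|E(bx)\|\le C\gamma$ and $m\gamma\to0$. Hence this gradient points outward on a sphere of radius $C'\gamma$, and convexity places $\theta_b$ inside it. Setting the gradient to zero leaves a remainder $O(m\gamma^2)$. This is $o(m^{-1}r^{-1/2})$ because $m^{12}=o(r)$. ∎

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. Let $h(X)$ be bounded, with $\mu=E(u_ch)>0$. Suppose that the selected curves satisfy $\sum_{i\le r}E_bh(X_i)^2\le r\iota$ for all $b$. If*
$$v_*(c)/2\le v\le\sigma^2\mu^2/\iota,\qquad \sqrt{v/r}\,\sup|h|/\mu=o(\gamma),$$
*then every estimator has $\mathcal L(T,c,v)\ge1$. The same holds if the hypotheses are met only along a subsequence of $r$.*

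*Proof.* Fix $M$ and put $t_0=M\sqrt{v/r}/(\sigma^2\mu)$. For large $r$, the functions $b=th$ with $|t|\le t_0$ are admissible. By Lemma 3,
$$c^T\theta_{th}=c^T\theta_0+t\sigma^2\mu+o(\sqrt{v/r}).$$
The remainder does not affect the truncated risk in the limit. It therefore suffices to bound the risk for $t\sigma^2\mu$.

The selection rule does not involve $t$. So the likelihood ratio of the whole experiment with respect to $t=0$ is $\prod_i\{1+th(X_i)\psi(\epsilon_i)\}$. Its score is a sum of martingale differences, and the Fisher information is at most $r\iota\sigma^2/(1-\gamma)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $t$ from below. The bound is the reciprocal of the sum of the mean Fisher information and the information of the prior. The prior $t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ has information $\pi^2/t_0^2$. Hence the Bayes risk for $t\sigma^2\mu$, multiplied by $r/v$, is at least
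$$\{(1-\gamma)^{-1}+\pi^2/M^2\}^{-1}.$$

Apply this to the estimator clipped to the range of $t\sigma^2\mu$. Its normalized loss is at most both $4M^2$ and the original loss. Take $\Lambda=4M^2$ and let $M\to\infty$. ∎

**Proof of Theorem 1.** The two expressions in (2) agree, since
$$E_Z\Big|\sum_jZ_ju_j\Big|=(2/\pi)^{1/2}\Big(\sum_ju_j^2\Big)^{1/2}.$$
Call their common value $\bar R$. For any design, the Cauchy–Schwarz inequality gives
$$\Big\{E\Big(\sum_ju_j^2\Big)^{1/2}\Big\}^2\le\sum_jE(u_j^2/q)\le R(q)\sum_j\|u_j\|_1^2. \tag{6}$$
Thus $R^*\ge\bar R$.

*Finite dimension.* The matrices $M=\sum_ja_ja_j^T$ with $\sum_j\|a_j^Tx\|_1^2\le1$ form the convex hull of a compact set. So $E(x^TMx)^{1/2}$ attains its maximum $\bar R^{1/2}$ at some $M^*$. Put $w=(x^TM^*x)^{1/2}$.

If $\|u\|_1=1$ and $t>0$, maximality gives
$$E(w^2+tu^2)^{1/2}\le(1+t)^{1/2}Ew.$$
As $t\downarrow0$, the quotient $\{(w^2+tu^2)^{1/2}-w\}/t$ increases to $u^2/(2w)$. Monotone convergence yields $E(u^2/w)\le Ew$. Hence $q^*=w/Ew$ has $R(q^*)\le\bar R$.

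*Infinite dimension.* We may assume $\bar R<\infty$. Choose increasing finite-dimensional subspaces whose union is dense in $\mathcal U$, and let $q_k$ be their optimal designs.

By Komlós (1967), a sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely. Let $q$ be such a limit for $(q_k)$, so that $Eq\le1$. Omitting finitely many terms does not change $q$. Convexity of $q\mapsto u^2/q$ and Fatou's lemma therefore give $E(u^2/q)\le\bar R\|u\|_1^2$ on the union. A second use of Fatou's lemma extends this bound to $\mathcal U$. Take $q^*=q/Eq$.

*The lower bounds in (3).* If $R^*<\infty$, then $\{E(u^2/q^*)\}^{1/2}$ is an inner-product norm lying between $\|u\|_1$ and $\sqrt{R^*}\|u\|_1$. Hence $D^2\le R^*$.

For $d<\infty$, choose coordinates with $V_{q^*}=I$. Then $E\|x\|\le\sqrt d$. The mean of $\|a^Tx\|_1$ over the unit sphere is
$$(2/\pi)^{1/2}E\|x\|/\mu_d\le c_d^{-1/2},$$
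while its minimum is $(R^*)^{-1/2}$. Thus $R^*\ge c_d$.

*The upper bounds in (3).* Let $|u|\le\|u\|_1\le D'|u|$. The function $E(\sum_{j\le d}t_jZ_j^2)^{1/2}$ is concave and symmetric in $(t_j)$. For a given sum it is therefore largest when the $t_j$ are equal. Diagonalizing the covariance of $\sum_jZ_ju_j$ gives
$$E_Z\Big|\sum_jZ_ju_j\Big|\le\mu_dd^{-1/2}\Big(\sum_j|u_j|^2\Big)^{1/2}.$$
By (2), $R^*\le c_dD^2$. The bound $R^*\le d$ follows from Theorem 5(i), whose proof uses only Lemma 2. For $d=\infty$, the bounds involving $c_d$ follow by passing to finite-dimensional subspaces. ∎

**Proof of Theorem 2.** (i) Apply Lemma 4 with $h=\operatorname{sign}(u_c)$, $\iota=1$ and $v=v_*(c)$.

(ii) Take any sequence of admissible functions $b$. Constants may now depend on $\eta$. Put
$$q_\eta=(1-\eta)q+\eta,\qquad e_i=y_i-x_i^T\theta_b,\qquad \xi=\frac1r\sum_i\frac{x_i\psi(e_i)}{q_\eta(X_i)}.$$
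Then $E_b\xi=0$ and $E_b\|\xi\|^2\le Cd/r$.

By the identity of Knight (1998), the increment of the objective from $\theta_b$ to $\theta_b+\Delta$ is
$$-\xi^T\Delta+\frac1r\sum_i\frac{J(e_i,x_i^T\Delta)}{q_\eta(X_i)},\qquad J(e,t)=\int_0^t\{I(e\le s)-I(e\le0)\}\,ds.$$
Fix $M$, and consider $\|\Delta\|\le s_0=M\sqrt{d/r}$. Note that $s_0\le M\gamma$ for large $r$. By (4), (5) and Lemma 3, the second term has mean $\|\Delta\|^2/2+O(m\gamma d/r)$.

The function $J(e,\cdot)$ is 1-Lipschitz and vanishes at zero. On the ball, $J(e_i,x_i^T\Delta)=0$ unless $|e_i|\le s_0\|x_i\|$. This event has conditional probability at most $Cs_0\|x_i\|$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum of the absolute centred sum is at most
$$Cs_0\big(s_0E\|x\|^3/r\big)^{1/2}=O(m^{1/2}d^{3/2}r^{-5/4}).$$

By Assumption 1, both errors are $o(m^{-2}r^{-1})$. Uniformly on the ball, the increment therefore equals
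$$-\xi^T\Delta+\|\Delta\|^2/2+o_P(m^{-2}r^{-1}).$$
Also, $\|\xi\|\le s_0/2$ with probability at least $1-C/M^2$. On this event, compare the convex objective at $\xi$ with its values on a sphere of radius $\varepsilon/(m\sqrt r)$ around $\xi$. Since $\varepsilon$ and $M$ are arbitrary, we obtain
$$\|\tilde\theta-\theta_b-\xi\|=o_P(m^{-1}r^{-1/2}).$$

Finally, (5) gives $E_b\{\psi(e_i)^2\mid X_i\}=\sigma^2+O(\gamma+|x_i^T(\theta_b-\theta_0)|)$. Hence
$$rE_b(c^T\xi)^2=\sigma^2E(u_c^2/q_\eta)+O(m\gamma)\le v/(1-\eta)+o(m^{-2}).$$
Since $v\ge v_*(c)\ge1/(Cm^2)$, the claim follows.

(iii) Let $\nu$ be the average law of the $r$ selected curves. It does not depend on $b$. Write $\nu$ as $q\,dP$ plus a measure carried by a $P$-null set $N$. Here $Eq\le1$.

Take a maximizing family in (2) with $\sum_j\|u_j\|_1^2=1$. Let $\eta\to0$ so slowly that $m^4\eta^{-3}=o(r^{1/6})$, which Assumption 1 permits. Define
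$$\bar u_j=u_jI\big(|u_j|\le m^3\eta^{-2}\|u_j\|_2\big).$$
By the definition of $m$ and by (4), $E(u_j-\bar u_j)^2\le\eta^2\|u_j\|_1^2$. Since $R^*\ge1$, it follows that $E(\sum_j\bar u_j^2)^{1/2}\ge(1-\eta)\sqrt{R^*}$. The Cauchy–Schwarz inequality then gives
$$\sum_jE\frac{\bar u_j^2}{q+\eta}\ge\zeta R^*,\qquad \zeta=\frac{(1-\eta)^2}{1+\eta}\to1 .$$
Thus some member $u$ of the family satisfies
$$\mu:=E\frac{\bar u^2}{q+\eta}\ge\zeta R^*\|u\|_1^2 .$$

Rescale $u$ and $\bar u$ so that $u=u_c$ with $\|c\|=1$. Set $h=\bar u/(q+\eta)$ outside $N$, and $h=0$ on $N$. Then
$$E(u_ch)=\mu,\qquad \int h^2d\nu\le\mu,\qquad \sup|h|\le Cm^3\eta^{-3}.$$
Take $\iota=\mu$ and $v=\zeta R^*v_*(c)\le\sigma^2\mu$. Since $\mu\ge1/(Cm^2)$,
$$\sqrt{v/r}\,\sup|h|/\mu\le Cm^4\eta^{-3}r^{-1/2}=o(\gamma).$$
Lemma 4 applies, and $\zeta\to1$ completes the proof. ∎

**Proof of Theorem 3.** (i) The set $\{H_f:f\in\mathcal F\}$ is a convex cone. Concentrating $f$ near $\{x=a\}$ shows that its closure contains every matrix $aa^T$. A convex set contains the interior of its closure, so every positive definite matrix is some $H_f$.

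If $La\ne0$, let $H_f^{-1}\to aa^T$. By Fatou's lemma, the lower limit of the regret is at least $\operatorname{Reg}(q;a^T)$. Such vectors $a$ are dense, and $\operatorname{Reg}(q;a^T)$ is lower semicontinuous in $a$. So the supremum is at least $R(q)$. Lemma 1 gives the reverse inequality.

(ii) We may assume $\varepsilon<1/4$. Perturb a maximizing family $u_j=a_j^Tx$ so that $c^Ta_j\ne0$ for all $j$, while the ratio in (2) stays above $(1-\varepsilon)R^*$. The matrix
$$H_j=cc^T/|c^Ta_j|+I-a_ja_j^T/\|a_j\|^2$$
is positive definite and satisfies $H_j^{-1}c=\pm a_j$.

By (i), $H_j=H_{f_j}$ for some $f_j\in\mathcal F$. Let $\epsilon=\epsilon_0/f_j(X)$, where $\epsilon_0$ is an independent normal variable with $\tau$-quantile zero and density one there. This reference model satisfies Assumption 2 and has $u_c=\pm u_j$.

Now repeat the proof of Theorem 2(iii) with this family. The index selected there does not depend on the error law, and some index $j$ occurs for infinitely many $r$. Lemma 4 along that subsequence, in the $j$th model, proves the claim.

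(iii) Let $J=d-1$, and let $e_0,\dots,e_J$ be the coordinate vectors. Choose $j\in\{1,\dots,J\}$ and a sign $s$ uniformly. Put $x=N(e_0+se_j)$ with probability $N^{-2}$, and $x=e_j$ otherwise. Spline curves realize this law, because their Gram matrix is invertible.

Take $c=e_0$. For $k\in\{1,\dots,J\}$, let $f_k=1+\varepsilon s$ at the points $N(e_0+se_k)$, and $f_k=1$ elsewhere. The nonzero entries of $H_{f_k}$ are
$$H_{00}=1,\qquad H_{0k}=H_{k0}=\varepsilon/J,\qquad H_{jj}=(2-N^{-2})/J\quad(j\ge1).$$
Hence $H_{f_k}^{-1}c$ is proportional to $a=e_0-te_k$, where $t=\varepsilon/(2-N^{-2})$.

Let $\omega=(1-N^{-2})/J$ be the probability of the atom $e_k$. Then $\|a^Tx\|_1\le t\omega+2/N$. Every design gives mass at most $1/J$ to one of these atoms. For that $k$, we have $E\{(a^Tx)^2/q\}\ge Jt^2\omega^2$. The resulting lower bound on the regret tends to $J$ as $N\to\infty$. ∎

**Proof of Theorem 4.** (i) Let $u=S\langle G,b\rangle$ and $s^2=\operatorname{Var}\langle G,b\rangle$. Then
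$$E(u^2/q_S)=(ES)^2s^2,\qquad \|u\|_1^2=(2/\pi)(ES)^2s^2.$$
So $R(q_S)=\pi/2$, which is optimal by (3).

If $R(q)\le\pi/2$, then $E\{\langle X,\phi_j\rangle^2/(\lambda_jq)\}\le(ES)^2$ for all $j$. Averaging over $j\le N$ and applying Fatou's lemma gives $E(S^2/q)\le(ES)^2$. This is equality in the Cauchy–Schwarz inequality, so $q=q_S$.

(ii) Let $z$ be a standard normal vector and $M$ a matrix. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Mz\|\le\|M\|^2$. Jensen's inequality gives $(E\|Mz\|)^2\ge(2/\pi)\|M\|_F^2$. Therefore
$$\frac{\|M\|_F^2}{(E\|Mz\|)^2}\le1+\frac{\pi\|M\|^2}{2\|M\|_F^2}. \tag{7}$$
With $M=A\Gamma^{1/2}$, this is the first claim.

Next put $x_G=\int GB$. The factors involving $S$ cancel, so
$$\operatorname{Reg}(q_L;A)=E\|x_G\|\cdot E\left\{\frac1{\|x_G\|}\frac{\|Ax_G\|^2}{(E\|Ax_G\|)^2}\right\}.$$
By (7), the last ratio tends to one in probability.

Also $(K+1)\|x_G\|^2\to\|G\|^2$ for every path. For continuous paths this is convergence of Riemann sums. It extends to $L^2$ because $(K+1)\|x_G\|^2\le\|G\|^2$. Fatou's lemma gives the stated bound. The bound exceeds one because $\|G\|$ is not constant.

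(iii) Choose coordinates with $x=Sz$, where $z$ is standard normal, and scale so that $\|c\|=1$. Write the unit vector along $H_f^{-1}c$ as
$$a=c\cos t+e\sin t,\qquad e\perp c,\quad\|e\|=1,\quad 0\le t<\pi/2.$$
Put $Y=(a^Tz)(e^Tz)$. The standard formulas for two correlated normal variables give
$$EY=\sin t,\qquad E|Y|=(2/\pi)(\cos t+t\sin t).$$
Since $e^TH_fa=0$, we have $E(fS^2Y)=0$. Hence $EY_+\le\kappa EY_-$. This is equivalent to $t\le\vartheta$, because $t+\cot t$ is decreasing.

Conversely, take $t=\vartheta$ and any unit vector $e\perp c$. Let $f=1+(\kappa-1)I(Y<0)$. Then $e^TH_fa=0$. By independence, $H_fa$ also has no component orthogonal to both $c$ and $e$. So every direction at angle $\vartheta$ occurs.

For the stated design, the regret at angle $t$ is
$$\frac\pi2\,Ew(Z)\;E\frac{Z^2\cos^2t+\sin^2t}{w(Z)}.$$
Since $1/w$ decreases in $Z^2$, we have $E\{Z^2/w(Z)\}\le E\{1/w(Z)\}$. The regret is therefore largest at $t=\vartheta$, where it equals $(\pi/2)\{Ew(Z)\}^2$.

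For an arbitrary design, let $e$ run through an orthonormal basis of $c^\perp$, with $t=\vartheta$. By the first inequality in (6), the largest regret is at least
$$\frac\pi2\left\{E\Big(Z_1^2\cos^2\vartheta+\frac{\sin^2\vartheta}{d-1}\sum_{j=2}^dZ_j^2\Big)^{1/2}\right\}^2.$$
This converges to the same value. ∎

**Proof of Theorem 5.** (i) Choose coordinates with $W=I$. By Lemma 2,
$$\|A\|_F^2=E\frac{\|Ax\|^2}{\|x\|}\le\|A\|\,E\|Ax\|.$$
The regret is $d\|A\|_F^2/(E\|Ax\|)^2$. It is therefore at most $d\|A\|^2/\|A\|_F^2=d/k_{q_W}(A)$.

(ii) The Lewis design and its regret are invariant under linear changes of coordinates. So we may take $x_i=n\omega_iz_i$, where $\omega_i=S_i/\sum_jS_j$ and the $z_i$ are standard normal vectors. Condition on the $S_i$, and note that $d\sum_i\omega_i^2\le\varepsilon_n^2$. Symmetrization and contraction give
$$\sup_{\|a\|=1}\Big|\sum_i\omega_i|a^Tz_i|-(2/\pi)^{1/2}\Big|=O_P(\varepsilon_n). \tag{8}$$

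For a unit vector $a$, the variable $\sqrt d\,(a^Tz_i)^2/\|z_i\|$ is a product of two sub-Gaussian variables with bounded norms. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin, 2018, Chapters 2 and 4) yield, in operator norm,
$$\Psi(I)=\sum_i\omega_i\frac{z_iz_i^T}{\|z_i\|}=\frac{\mu_d}{d}\{I+O_P(\varepsilon_n)\}.$$
For $W_0=(\mu_d/d)^2I$, Lemma 2 now gives
$$\delta_T(W,W_0)\le2\delta_T\{\Psi(W_0),W_0\}=O_P(\varepsilon_n).$$
Thus $V_{q_W}=(\mu_d^2/d)\{I+O_P(\varepsilon_n)\}$. Together with (8), this proves the claim for $R(q_W)$. The claim for $R^*$ follows from $c_d\le R^*\le R(q_W)$.

Finally, let $z$ be an independent standard normal vector. By (8), uniformly in $A$,
$$\sum_i\omega_i\|Az_i\|=(\pi/2)^{1/2}E_z\sum_i\omega_i|z^TAz_i|=\{1+O_P(\varepsilon_n)\}E_z\|A^Tz\|.$$
Apply (7) with $M=A^T$, and use $\mu_d^2\le d$. ∎

**Proof of Theorem 6.** Constants depend only on $p$ and the law of $X$. Write $u=\int Xb=\int\Phi\,dX$, where $\Phi(t)=\int_t^1b$. As $b$ ranges over the spline space, $\Phi$ ranges over the splines of degree $p+1$ that vanish at 1.

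Condition on the times and absolute sizes of the jumps. Then $u$ is the sum of a centred normal variable and an independent Rademacher series. Its conditional variance is $Q(\Phi)=\int\Phi^2d[X]$, and its conditional fourth moment is at most $3Q(\Phi)^2$. Hölder's inequality gives
$$3^{-1/2}E\{Q(\Phi)^{1/2}\}\le\|u\|_1\le E\{Q(\Phi)^{1/2}\}. \tag{9}$$
The same bounds hold when $\Phi$ is an indicator. Hence $\chi(t):=E([X]_t^{1/2})\asymp E|X(t)|$. The function $\chi$ is increasing and subadditive, so multiplying its argument by a constant changes it by a bounded factor.

*Upper bound.* Given their sizes, the jumps occur at independent uniform times. For $q=[X]_1^{1/2}/\chi(1)$ it follows that
$$E(u^2/q)=\chi(1)\,E\{Q(\Phi)/[X]_1^{1/2}\}=\chi(1)^2\int\Phi^2 .$$

Let $M_j$ be the maximum of $|\Phi|$ on the $j$th knot interval. By Markov's inequality for polynomials, $|\Phi|\ge M_j/2$ on a subinterval $I_j$ of length at least $1/(CK)$. By (9) and Jensen's inequality,
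$$\|u\|_1\gtrsim E\Big(\sum_jM_j^2\int_{I_j}d[X]\Big)^{1/2}\gtrsim\chi(1/K)\Big(\sum_jM_j^2\Big)^{1/2}\gtrsim\chi(1/K)\Big(K\int\Phi^2\Big)^{1/2}.$$
Thus $R(q)\lesssim1/\{K\chi(1/K)^2\}$.

*Lower bound.* Let $N_j$ be the B-splines of degree $p+1$ with the last one omitted, and put $u_j=\int N_j\,dX$. By (9), $\sum_j\|u_j\|_1^2\lesssim K\chi(1/K)^2$.

On $[0,1/2]$ the $N_j$ sum to one, and at most $p+2$ of them are nonzero at any point. Hence $E_Z|\sum_jZ_jN_j(t)|\gtrsim1$ there. By (9) and Jensen's inequality in $L^2(d[X])$,
$$E_Z\Big\|\sum_jZ_ju_j\Big\|_1\gtrsim\chi(1/2).$$
Formula (2) gives $R^*\gtrsim1/\{K\chi(1/K)^2\}$. ∎
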